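# An Amortized Saddle-Point Approach to Robust Learning at the Cost of One Attack per Example

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training solves a maximization problem (the attack) inside every step of a minimization problem (the training), so the two costs multiply. We show that they can be made to add. Assume that the loss is bounded and concave in a perturbation that ranges over a convex body in $\mathbb R^m$. We give an attack with memory that responds to any sequence of $n$ models using $O(n+m\log(n/\delta))$ gradient evaluations in total. Its *cumulative* regret against the best fixed perturbation is at most $\delta$. It needs no smoothness, no strict concavity and no projections, and the models may change arbitrarily between visits. Combined with stochastic gradient descent, it solves convex robust learning on $N$ examples to accuracy $\varepsilon$ with $O(\varepsilon^{-2})+\tilde O(\min\{N,\varepsilon^{-2}\}\,m)$ gradient evaluations, independently of the number of model parameters. The nested method needs $\tilde O(m\varepsilon^{-2})$. For $\ell_\infty$ budgets we prove a lower bound for all randomized algorithms that matches our bound up to a factor $\log\log(1/\varepsilon)$. We also obtain additive bounds for robust constraints and for weakly convex models.

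## 1. Introduction

Small changes to an input can alter the prediction of a trained model [2]. The standard defense is to minimize the worst-case loss over a set of allowed perturbations [3]. Each training step then needs an attack on the current model, and each attack needs many gradient evaluations.

Esfandiari et al. [1] proposed to remove this inner loop. Their stochastic saddle-point dynamical system (SSDS) stores one perturbation per example and updates it by one gradient step per epoch. Multipliers, instead of projections, enforce the budget. The hope is that the work of attacking an example is spread over the whole run and is paid only once. Their analysis assumes convexity in the model and strict concavity in the perturbation, and it is asymptotic.

Known rates do not confirm this hope, even for convex-concave losses. Consider an $\ell_\infty$ budget in dimension $m$. One attack of accuracy $\varepsilon$ costs $\Theta(m\log(1/\varepsilon))$ gradient evaluations, and ordinary nonsmooth training costs $\Theta(\varepsilon^{-2})$ [17]. Nesting them gives the product. Descent-ascent with stored perturbations is only guaranteed to finish after $O(m\varepsilon^{-2})$ epochs, which is again a product.

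In this paper we prove that the attack does need to be paid for essentially only once. Unlike SSDS, our attack stores a distribution over pairs of a multiplier and a perturbation, and it decides at each visit how many gradients to request. Long visits decrease a potential whose total range is about the cost of one attack.

**Contributions:** (i) We give an attack with arbitrarily small cumulative regret, whose cost is a constant per visit plus about the cost of one maximization (Theorem 3). (ii) We deduce additive bounds for robust optimization with any no-regret learner, for stochastic convex training, and for weakly convex training (Corollary 4 and Theorem 5). (iii) We show that the convex training bound is optimal for $\ell_\infty$ budgets up to a doubly logarithmic factor (Theorem 6). All costs in this paper are numbers of oracle calls.

## 2. Related Work

We discuss three lines of work and then the origin of our tools.

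**Adversarial Attack and Defense:** Multi-step adversarial training [3] has been accelerated by replaying mini-batches [4], by randomized single-step attacks [5], and by carrying perturbations across epochs [1, 6]. These methods set the number of attack steps per visit in advance. The evidence for their savings is mainly experimental.

**Robust Optimization:** Descent-ascent methods [7], reductions to online learning [8, 9] and lifted Lagrangian methods [10] avoid exact inner solves. Their error includes the average regret of the adversary. On the cube, an adversary that commits before seeing the current loss can be forced to have regret $\Omega(\sqrt{mn})$ over $n\ge m$ rounds.

When one block of variables has small dimension, Gladin et al. [11] nest cutting-plane and gradient methods, at the product of their costs. Fomin and Gasnikov [12] recently reconsidered the need for accurate inner solves in such schemes. Cutting planes in all variables [13] pay for the dimension of the model. Dong et al. [14] obtain a cost additive in the dimensions of the terms when minimizing a sum of convex functions.

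**Online Learning with Queries:** The closest results to Theorem 3 let the learner probe the current loss before acting. With two probes per round, Bhaskara et al. [15] obtain horizon-independent regret, equal to $O(m^2\log m)$ for linear losses. Their adversary is oblivious, and the whole loss is revealed after each round. Di Gregorio et al. [16] study few and noisy probes. Our probes return gradients and our adversary may be adaptive. We charge for all information received, and we reach any regret $\delta>0$ at a one-time cost logarithmic in $1/\delta$.

**Tools:** The attack combines center-of-gravity cuts (due to Levin and Newman; see [17, 20]), continuous exponential weights [19], and mixing over learning rates [18]. The change of variables $(\lambda,u)\mapsto(\lambda,\lambda u)$ is standard in robust optimization [10]. The new ingredients are the stopping rule and its amortized analysis.

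For training we use weighted averaging [23] and proximal localization [24]. Regularizing in stages was used in [25] to handle a comparator that depends on the samples, as it is here. Proximal steps for weakly convex min-max problems appear in [28]. Our lower bound uses the string-guessing technique of [27].

## 3. Problem Formulation

Let $(I^i,y^i)$, $i=1,\dots,N$, be the training examples, and write $L_i(w,u)=L(I^i+u,y^i,w)$. The parameters $w$ lie in a known compact convex set $W\subset\mathbb R^d$ of Euclidean diameter at most $D$. The robust learning problem is

$$
\min_{w\in W}F(w),\qquad F(w)=\frac1N\sum_{i=1}^N\psi_i(w),\qquad \psi_i(w)=\max_{u\in\mathcal U^i}L_i(w,u). \tag{1}
$$

Each $\mathcal U^i\subset\mathbb R^m$ is a convex body that contains $0$ and lies in a known convex body $Q^i$. Put

$$
\nu=\max_i\ \ln\big(\operatorname{vol}Q^i/\operatorname{vol}\mathcal U^i\big).
$$

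For an explicit budget, such as an $\ell_p$ ball with $1\le p\le\infty$, we take $Q^i=\mathcal U^i$, so that $\nu=0$.

An *oracle call* specifies $i$, $w\in W$ and $u\in Q^i$. If $u\in\mathcal U^i$, it returns $L_i(w,u)$, a supergradient in $u$, and a subgradient $\gamma$ in $w$. Otherwise it returns a closed halfspace that contains $\mathcal U^i$ and excludes $u$.

**Assumption 1.** Each $L_i:W\times\mathcal U^i\to[0,B]$ is continuous, and is concave in $u$.

**Assumption 2.** Each $L_i(\cdot,u)$ is $G$-Lipschitz, and $L_i(\cdot,u)+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\ge0$. The returned subgradient satisfies $\|\gamma\|\le G$ and

$$
L_i(w',u)\ge L_i(w,u)+\langle\gamma,w'-w\rangle-\tfrac\rho2\|w'-w\|^2\qquad(w'\in W).
$$

The case $\rho=0$ is the convex-concave setting.

**Remark 1.** For a budget $h^i(u)\le0$ with $h^i$ convex, one value and subgradient of $h^i$ give the required halfspace. We never project onto $\mathcal U^i$, and every perturbation used for training satisfies the budget exactly.

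## 4. Amortized Saddle-Point Algorithm

We first describe the attack on a single example. We then combine it with full-batch and stochastic training.

### 4.1 Algorithm Formulation

Drop the index $i$. At visit $t$ the attack has oracle access to a concave function $g_t:\mathcal U\to[0,B_t]$, typically a multiple of $L_i(w_t,\cdot)$. It must return a point $u_t\in\mathcal U$. Earlier functions cannot be queried again.

The state of the attack is a convex *slack function* $S:Q\to(-\infty,+\infty]$, initially the constant $\delta$. For $u\in\mathcal U$, the value $S(u)-\delta$ will be a lower bound on the lead of the attack over the fixed perturbation $u$. On the cone

$$
\mathcal C=\{(\lambda,z):\lambda>0,\ z/\lambda\in Q\}\subset\mathbb R^{m+1}
$$

we use the probability measure

$$
\pi_S(d\lambda\,dz)=\frac{e^{-\lambda S(z/\lambda)}}{Z(S)}\,d\lambda\,dz, \tag{2}
$$

where $Z(S)$ is the normalizing constant. As observed in [1], a product $\lambda g(u)$ need not be jointly concave. It is concave in $(\lambda,z)=(\lambda,\lambda u)$, and for the same reason $\pi_S$ is log-concave.

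The *tangent* at a feasible query point is the affine function defined by the returned value and supergradient.

> **Algorithm 1: One visit of the amortized attack**
>
> **Input:** the stored function $S$ and an oracle for the current function $g$.
>
> 1. Query $0$. Let $\hat g_0$ be the tangent there, and let $v_0=g(0)$.
> 2. For $k=0,1,2,\dots$:
>    - Put $X_k(\lambda,z)=\lambda\big(\hat g_k(z/\lambda)-v_k\big)$ and $P_k(a)=\pi_S(X_k>a)$.
>    - Go to step 3 if $P_k(0)=0$, or if $k\ge12$ and $P_k(1)\le e^{-2}P_k(0)$.
>    - Let $(\bar\lambda,\bar z)$ be the mean of $\pi_S$ conditioned on $X_k>0$. Query $\bar u=\bar z/\bar\lambda$.
>    - If $\bar u\in\mathcal U$, let $\hat g_{k+1}$ be the minimum of $\hat g_k$ and the tangent at $\bar u$, and let $v_{k+1}=\max\{v_k,g(\bar u)\}$.
>    - Otherwise let $\hat g_{k+1}$ equal $\hat g_k$ on the returned halfspace and $-\infty$ outside it, and let $v_{k+1}=v_k$.
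> 3. Replace $S$ by $S+v_k-\hat g_k$. Return a feasible query point of value $v_k$.

The following theorem is our main result.

**Theorem 3.** *Let $\delta>0$, and let $g_t:\mathcal U\to[0,B_t]$ be any sequence of concave functions, possibly chosen adaptively. Every visit of Algorithm 1 terminates. For every $n$,*

$$
\sum_{t=1}^n g_t(u_t)\ \ge\ \sup_{u\in\mathcal U}\sum_{t=1}^n g_t(u)-\delta, \tag{3}
$$

*and the number of oracle calls in the first $n$ visits is at most*

$$
17n+11(m+1)\ln\Big(1+\frac1\delta\sum_{t=1}^nB_t\Big)+11\nu. \tag{4}
$$

All proofs are in the supplementary material. The idea is that a visit multiplies $Z(S)$ by $\mathbb E_{\pi_S}e^{X_k}$. Each query shrinks $P_k(0)$ by a constant factor, and the tail $P_k$ is log-concave. The stopping test therefore ensures that $Z$ does not increase. If the visit was long, the failure of the previous test ensures that $Z$ falls exponentially in the length of the visit. Finiteness of $Z$ gives (3), and a lower bound on $Z$ gives (4).

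**Remark 2.** Both main terms in (4) are needed. Let $\mathcal U=Q=[-1,1]^m$ and $B_t=B$. The first visit alone needs $\Omega(m\log(B/\delta))$ calls for small $\delta/B$ [17]. For $\delta<B/2$, a deterministic attack must also make a call at every visit of a sequence of constant functions. Otherwise the unqueried function could be replaced by one of $B(1\pm u_1)/2$, violating (3). Since (4) is at most $28n+11(m+1)\ln(1+(m+1)B/\delta)$, it is optimal among deterministic attacks, up to a constant factor, once $\delta\le cB/m$ for a small constant $c$.

**Remark 3.** The proof tolerates constant errors in both numerical steps. The mean may be replaced by any *central point*, meaning a point such that every convex set missing it has conditional mass at most $3/4$. The ratio test may go either way when $P_k(1)/P_k(0)\in[e^{-3},e^{-2}]$. These are the kinds of estimates obtained by log-concave sampling [20, 21], and they use no oracle calls. We do not analyze their arithmetic cost.

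### 4.2 Robust Optimization with Any No-Regret Learner

Let $\mathcal B$ be a nonempty compact subset of the probability simplex in $\mathbb R^N$, and put

$$
F_{\mathcal B}(w)=\max_{\beta\in\mathcal B}\sum_i\beta_i\psi_i(w).
$$

The uniform vector gives (1). The whole simplex gives $\max_i\psi_i$, which encodes a system of robust constraints.

Keep one copy of Algorithm 1 for each $i$. In round $t$, visit every copy with $L_i(w_t,\cdot)$ to obtain $u_t^i$. Choose $\beta_t\in\mathcal B$ maximizing $\sum_i\beta_iL_i(w_t,u_t^i)$. Then pass the loss $f_t=\sum_i\beta_{t,i}L_i(\cdot,u_t^i)$ to a first-order online learner, which produces $w_{t+1}$.

**Corollary 4.** *Let Assumptions 1 and 2 hold with $\rho=0$. If the learner has regret at most $\mathrm{Reg}_T$, then $\bar w=\frac1T\sum_{t\le T} w_t$ satisfies*

$$
F_{\mathcal B}(\bar w)-\min_WF_{\mathcal B}\le\frac{\mathrm{Reg}_T+\delta}{T}.
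$$

*Each $L_i$ receives at most $17T+11(m+1)\ln(1+TB/\delta)+11\nu$ calls.*

This is the reduction of [8, 9] with Algorithm 1 as the adversary. Up to $\delta/T$, the learner keeps the guarantee that it would have with exact attacks.

### 4.3 Stochastic Implementation

Sampling one example per step removes the factor $N$ from the training term.

> **Algorithm 2: Stochastic training with amortized attacks**
>
> **Input:** a center $x\in W$, a weight $\kappa>0$, and a number of steps $T$.
>
> 1. Set $w_1=x$. Give each example a fresh copy of Algorithm 1 with $\delta=G^2/\kappa$.
> 2. For $t=1,\dots,T$, with $\omega_t=t+2$ and $\eta_t=4/(\kappa(t+3))$:
>    - Draw $i_t$ uniformly and independently. Visit its copy with $g=\omega_tL_{i_t}(w_t,\cdot)$ to obtain $u_t$.
>    - Let $\gamma_t$ be the subgradient of $L_{i_t}(\cdot,u_t)$ returned during that visit.
>    - Set $w_{t+1}=\Pi_W\big(w_t-\eta_t(\gamma_t+\kappa(w_t-x))\big)$.
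> 3. Return $\bar w=\sum_t\omega_tw_t/\sum_t\omega_t$.

Write $\operatorname{prox}_\kappa(x)=\arg\min_{w\in W}\{F(w)+\frac\kappa2\|w-x\|^2\}$.

**Theorem 5.** *Let Assumptions 1 and 2 hold.*

*(a) If $\kappa\ge2\rho$, Algorithm 2 satisfies*

$$
\mathbb E\|\bar w-\operatorname{prox}_\kappa(x)\|^2\le\frac{96G^2}{\kappa^2T}. \tag{5}
$$

*It makes at most $17T+11\min\{N,T\}\big((m+1)\ln(1+3T^2B\kappa/G^2)+\nu\big)$ calls.*

*(b) Let $\rho=0$ and $A=GD/\varepsilon\ge4$. Then $O(\log\log A)$ runs of Algorithm 2 produce $\hat w$ with $\mathbb EF(\hat w)-\min_WF\le\varepsilon$. The total number of calls is*

$$
O\Big(A^2+\min\{N\log\log A,\ A^2\}\Big(m\log\frac{B+GD}{\varepsilon}+\nu\Big)\Big). \tag{6}
$$

*(c) Let $\rho>0$ and $0<\varepsilon\le G$. Then repeated runs produce $\hat w$ with $\mathbb E\|2\rho(\hat w-\operatorname{prox}_{2\rho}(\hat w))\|^2\le\varepsilon^2$. The total number of calls is*

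$$
O\Big(\Big(1+\frac{\rho B}{\varepsilon^2}\Big)\Big(\frac{G^2}{\varepsilon^2}+Nm\log\Big(2+\frac{\rho BG^2}{\varepsilon^4}\Big)+N\nu\Big)\Big).
$$

The vector in (c) is the gradient of the Moreau envelope, the usual measure of stationarity for weakly convex functions. The leading term $\rho BG^2/\varepsilon^4$ is the rate of the stochastic subgradient method without an adversary [26]. For a fixed data set, the part that depends on $m$ is of lower order as $\varepsilon\to0$.

## 5. Optimality and Cost Comparison

In this section $B=G=D=1$, $\rho=0$ and $\mathcal U^i=Q^i=[-1,1]^m$. Every $\ell_\infty$ budget takes this form after rescaling.

**Theorem 6.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $N,m\ge1$, $0<\varepsilon\le\varepsilon_0$ and $d\ge\varepsilon^{-2}$. Suppose that a randomized algorithm achieves $\mathbb EF(\hat w)-\min_WF\le\varepsilon$ for every instance and oracle satisfying Assumptions 1 and 2. Then on some instance its expected number of calls is at least*

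$$
c\big(\varepsilon^{-2}+\min\{N,\varepsilon^{-2}\}\,m\log(1/\varepsilon)\big).
$$

Table 1 compares our results with the bounds given by standard analyses. The first two rows also assume that the loss is $1$-Lipschitz in $u$ for the $\ell_\infty$ norm.

| Method | Oracle calls |
|---|---|
| SGD with a fresh projected-gradient attack at each step, as in [3] | $m\varepsilon^{-4}$ |
| Descent-ascent with stored perturbations, as in [7] | $Nm\varepsilon^{-2}$ |
| SGD with a fresh cutting-plane attack at each step | $m\varepsilon^{-2}$ |
| Cutting planes in all variables [13] | $N(d+Nm)$ |
| **Theorem 5(b), matched by Theorem 6** | $\varepsilon^{-2}+\min\{N,\varepsilon^{-2}\}\,m$ |

*Table 1: Cost of convex robust learning with an $\ell_\infty$ budget, omitting logarithmic factors.*

When $N\ge\varepsilon^{-2}$, training takes about one epoch or less, and the nested cutting-plane method is already optimal. When training takes $E=\varepsilon^{-2}/N>1$ epochs, our method saves a factor $\min\{E,m\}$, up to logarithms.

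## 6. Conclusion

For losses that are concave in the perturbation, the costs of training and of attacking add. Convex robust learning needs one ordinary training run and, up to a doubly logarithmic factor, one attack per example. For $\ell_\infty$ budgets both costs are necessary. This proves a quantitative form of the principle behind SSDS, with a different attack.

The results concern oracle complexity. The attack stores all its tangents and integrates in dimension $m+1$, so we make no claim of a practical speedup on images. Concavity in the input also fails for typical deep networks. It remains open whether an attack with $O(m)$ memory can satisfy Theorem 3, and whether the factor $\log\log A$ in (6) can be removed.

## 7. Supplementary Material

We use three classical facts.

- **Grünbaum's inequality** [21, Lemma 5.12]. Under a log-concave density, every closed halfspace containing the mean has mass at least $1/e$. By separation, a convex set missing the mean has mass at most $1-1/e<3/4$. Thus the mean is a central point.
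- **Prékopa's theorem** [22]. If $f(x,a)$ is log-concave, so is $a\mapsto\int f(x,a)\,dx$.
- **The minimax theorem.** A continuous convex-concave function on a product of compact convex sets has a saddle point.

### 7.1 Exponential Moments from Log-Concave Tails

**Lemma 7.** *Let $X$ take values in $[-\infty,\infty)$. Suppose that $P(a)=\Pr(X>a)$ is log-concave and that $P(1)\le e^{-2}P(0)$.*

*(a) If $P(0)\le1/30$, then $\mathbb Ee^X\le1$.*

*(b) Let $\tilde X\ge X$ have a log-concave tail $\tilde P$, with $\tilde p=\tilde P(0)>0$ and $\tilde P(1)\ge e^{-3}\tilde p$. Then $\mathbb Ee^X\le4\tilde p^{1/3}$.*

*Proof.* We have $\mathbb Ee^X=\int_{\mathbb R}e^aP(a)\,da$. For $b>0$ and $h>1$, direct integration gives

$$
\int_{\mathbb R}e^a\min\{1,be^{-ha}\}\,da=\frac{b^{1/h}}{1-1/h}. \tag{7}
$$

Put $p=P(0)$. Log-concavity and the hypothesis imply

$$
P(a)\le pe^{-2a}\qquad(a\ge1). \tag{8}
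$$

(a) If $p=0$, then $X\le0$ almost surely. Otherwise $\ln P$ is finite near $0$, because $P$ is nonincreasing and right-continuous. Let $-h\le0$ be a supergradient of $\ln P$ at $0$. Then $P(a)\le pe^{-ha}$ for all $a$.

Suppose $h\ge2$. Since $1-s\ge4^{-s}$ on $[0,1/2]$, equation (7) gives $\mathbb Ee^X\le(4p)^{1/h}\le1$.

Suppose $h<2$. Then $P(a)\le pe^{-2a}$ for $a\le0$, and $P(a)\le p$ on $[0,1]$. Together with (8), this gives $P(a)\le e^2p\,e^{-2a}$ for all $a$. By (7), $\mathbb Ee^X\le2e\sqrt p\le1$, since $4e^2<30$.

(b) Extending the chord of $\ln\tilde P$ over $[0,1]$ to the left gives

$$
\tilde P(a)\le\tilde p\,e^{-3a}\qquad(a\le0). \tag{9}
$$

We have $P\le\tilde P$. Use (9) and (7) on $(-\infty,0]$, monotonicity on $[0,1]$, and (8) on $[1,\infty)$. This yields

$$
\mathbb Ee^X\le\tfrac32\tilde p^{1/3}+(e-1)\tilde p+e^{-1}\tilde p\le4\tilde p^{1/3}.\qquad\square
$$

### 7.2 Proof of Theorem 3

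We allow the inexact steps of Remark 3. Let $S_t$ be the state after $t$ visits, and put $H_t=\delta+\sum_{s\le t}B_s$. The substitution $z=\lambda u$ gives

$$
Z(S)=\int_Q\int_0^\infty\lambda^me^{-\lambda S(u)}\,d\lambda\,du=m!\int_QS(u)^{-(m+1)}\,du. \tag{10}
$$

The last integrand is read as $+\infty$ where $S\le0$, and as $0$ where $S=+\infty$.

We show by induction that $S_t$ is convex, that $S_t\le H_t$ on $\mathcal U$, and that $0<Z(S_t)<\infty$. These statements hold for $t=0$. Assume them for $t-1$, and consider visit $t$, with $\pi=\pi_{S_{t-1}}$.

**Effect of a query.** Each $\hat g_k$ is concave and satisfies $\hat g_k\ge g_t$ on $\mathcal U$. The function $X_k$ is the perspective of $\hat g_k-v_k$, so it is concave on $\mathcal C$. Hence $\{(\lambda,z,a):X_k(\lambda,z)>a\}$ is convex. Since $\pi$ has a log-concave density, Prékopa's theorem shows that $P_k$ is log-concave.

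By construction $X_{k+1}\le X_k$. Moreover $\hat g_{k+1}(\bar u)\le v_{k+1}$, whether or not $\bar u$ is feasible. Thus $\{X_{k+1}>0\}$ is a convex subset of $\{X_k>0\}$ that misses the central point. It follows that

$$
P_k(0)\le(3/4)^k. \tag{11}
$$

**Termination.** The set $\{(\lambda,z)\in\mathcal C:z/\lambda\in\mathcal U,\ \lambda B_t<1\}$ has some $\pi$-mass $\theta>0$, because $S_{t-1}$ is finite on $\mathcal U$. On this set $X_k\ge-\lambda B_t>-1$ for every $k$. If the loop continues at an index $k\ge12$, then $P_k(1)\ge e^{-3}P_k(0)>0$. The chord bound (9), applied to $P_k$, and (11) then give

$$
\theta\le P_k(-1)\le e^3(3/4)^k.
$$

So the loop stops.

**The potential does not increase.** Let $k$ be the stopping index. The function $S_t=S_{t-1}+v_k-\hat g_k$ is convex. It is at most $H_t$ on $\mathcal U$, because $v_k\le B_t$ and $\hat g_k\ge0$ there. In particular $Z(S_t)>0$. By (2),

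$$
Z(S_t)/Z(S_{t-1})=\mathbb E_\pi e^{X_k}.
$$

At the stopping index, $P_k(1)\le e^{-2}P_k(0)$. Also, either $P_k(0)=0$, or $k\ge12$ and $P_k(0)\le(3/4)^{12}<1/30$. Lemma 7(a) gives

$$
\Delta_t:=\ln\frac{Z(S_{t-1})}{Z(S_t)}\ge0.
$$

This completes the induction.

**Long visits decrease the potential.** The visit makes $k+1$ calls. If $k\ge13$, the loop continued at index $k-1\ge12$. Lemma 7(b) with $\tilde X=X_{k-1}$, together with (11), gives $e^{-\Delta_t}\le4(3/4)^{(k-1)/3}$. Hence

$$
k+1\le2+\frac{3(\Delta_t+\ln4)}{\ln(4/3)}\le17+11\Delta_t. \tag{12}
$$

The final bound also holds for $k\le12$, since $\Delta_t\ge0$.

**Total cost.** By (10),

$$
Z(S_0)=m!\operatorname{vol}(Q)\,\delta^{-(m+1)},\qquad Z(S_n)\ge m!\operatorname{vol}(\mathcal U)\,H_n^{-(m+1)}.
$$

Therefore $\sum_{t\le n}\Delta_t\le(m+1)\ln(H_n/\delta)+\nu$. Summing (12) proves (4).

**Regret.** Suppose that $S_n(u^\circ)\le0$ for some $u^\circ\in\mathcal U$. For $\tau\in(0,1)$, convexity gives $S_n\le\tau H_n$ on the set $(1-\tau)u^\circ+\tau\mathcal U$. This set lies in $\mathcal U$ and has volume $\tau^m\operatorname{vol}\mathcal U$. By (10),

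$$
Z(S_n)\ge\tau^{-1}\,m!\operatorname{vol}(\mathcal U)\,H_n^{-(m+1)}.
$$

Letting $\tau\to0$ contradicts $Z(S_n)<\infty$. So for every $u\in\mathcal U$,

$$
0<S_n(u)\le\delta+\sum_{t=1}^n\big(g_t(u_t)-g_t(u)\big),
$$

which proves (3). $\square$

### 7.3 Proof of Corollary 4

Convexity in $w$ and (3) give $T\psi_i(\bar w)\le\sum_tL_i(w_t,u_t^i)+\delta$ for each $i$. Let $w^\star$ minimize $F_{\mathcal B}$. By the choice of $\beta_t$ and the regret bound,

$$
TF_{\mathcal B}(\bar w)\le\sum_tf_t(w_t)+\delta\le\sum_tf_t(w^\star)+\mathrm{Reg}_T+\delta\le TF_{\mathcal B}(w^\star)+\mathrm{Reg}_T+\delta.
$$

The value and a subgradient of $f_t$ at $w_t$ are available from the calls made by the attacks. The count of calls is therefore (4). $\square$

### 7.4 Proof of Theorem 5

**Part (a).** Put $r(w)=\frac\kappa2\|w-x\|^2$ and

$$
\mathcal L(w,u^1,\dots,u^N)=\frac1N\sum_iL_i(w,u^i)+r(w).
$$

This function is $\kappa/2$-strongly convex in $w$ and concave in the perturbations. Fix a saddle point $(w^\star,u^\star)$. Then $w^\star=\operatorname{prox}_\kappa(x)$, and

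$$
\mathcal L(w,u^\star)\ge F(w^\star)+r(w^\star)+\tfrac\kappa4\|w-w^\star\|^2\qquad(w\in W). \tag{13}
$$

Since $r(w^\star)\le F(x)-F(w^\star)\le G\|w^\star-x\|$, we have $\|w^\star-x\|\le2G/\kappa$.

Because $\eta_t\kappa\le1$ and $x\in W$,

$$
\|w_{t+1}-x\|\le(1-\eta_t\kappa)\|w_t-x\|+\eta_tG.
$$

By induction $\|w_t-x\|\le G/\kappa$, so every step direction has norm at most $2G$.

Let $f_t=L_{i_t}(\cdot,u_t)+r$ and $R_t=\|w_t-w^\star\|^2$. Assumption 2 and nonexpansiveness of the projection give

$$
f_t(w_t)-f_t(w^\star)\le\frac{R_t-R_{t+1}}{2\eta_t}-\frac\kappa4R_t+2\eta_tG^2
=\frac{\kappa(t+1)}8R_t-\frac{\kappa(t+3)}8R_{t+1}+\frac{8G^2}{\kappa(t+3)}.
$$

After multiplication by $\omega_t=t+2$, the sum telescopes:

$$
\sum_t\omega_t\big(f_t(w_t)-f_t(w^\star)\big)\le\frac{3\kappa}4R_1+\frac{8G^2T}\kappa\le\frac{11G^2T}\kappa. \tag{14}
$$

Apply (3) to each visited example $i$, with comparator $u^{\star i}$. At most $T$ examples are visited, so

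$$
\sum_t\omega_tL_{i_t}(w_t,u_t)\ge\sum_t\omega_tL_{i_t}(w_t,u^{\star i_t})-\frac{G^2T}\kappa.
$$

Also $L_{i_t}(w^\star,u_t)\le\psi_{i_t}(w^\star)$. Substituting both bounds into (14) yields

$$
\sum_t\omega_t\Big(L_{i_t}(w_t,u^{\star i_t})+r(w_t)-\psi_{i_t}(w^\star)-r(w^\star)\Big)\le\frac{12G^2T}\kappa.
$$

The saddle point is fixed, and $i_t$ is independent of $w_t$. By (13), the $t$-th bracket therefore has expectation at least $\frac\kappa4\mathbb ER_t$. Since $\sum_t\omega_t\ge T^2/2$, Jensen's inequality gives (5).

For the cost, sum (4) over the at most $\min\{N,T\}$ visited examples, and use $\sum_t\omega_t\le3T^2$.

**Part (b).** For $k\ge1$ put

$$
a_k=4^{k-1}\,2^{2^{k-1}-1},\qquad\kappa_k=\frac{\varepsilon a_k}{D^2},\qquad T_k=\lceil2^{13-k}A^2\rceil.
$$

Then $a_1=1$ and $a_{k+1}=32\cdot4^{-k}a_k^2$. Let $K$ be the first index with $a_K\ge40A^2$. Thus $K=O(\log\log A)$ and $a_K=O(A^4)$.

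Take any $x_0\in W$. For $k=1,\dots,K$, let $x_k$ be the output of Algorithm 2 on input $(x_{k-1},\kappa_k,T_k)$. Return $\hat w=x_K$.

Let $w_0^\star$ minimize $F$, and put $w_k^\star=\operatorname{prox}_{\kappa_k}(x_{k-1})$. By the definition of the proximal point,

$$
F(w_k^\star)\le F(w_{k-1}^\star)+\tfrac{\kappa_k}2\|w_{k-1}^\star-x_{k-1}\|^2.
$$

Sum these inequalities and add $F(x_K)\le F(w_K^\star)+G\|x_K-w_K^\star\|$. Apply (5) to each run, conditionally on the earlier runs. This gives

$$
\begin{aligned}
\mathbb EF(x_K)-\min_WF&\le\frac{\kappa_1D^2}2+\sum_{k=1}^{K-1}\frac{48\kappa_{k+1}G^2}{\kappa_k^2T_k}+\frac{10G^2}{\kappa_K}\\
&\le\frac\varepsilon2+\sum_{k\ge1}1536\cdot2^{-13-k}\varepsilon+\frac\varepsilon4<\varepsilon.
\end{aligned}
$$

We have $\sum_kT_k=O(A^2)$, so $\sum_k\min\{N,T_k\}=O(\min\{NK,A^2\})$. Also $T_k^2B\kappa_k/G^2=O(A^6B/\varepsilon)$. The count in part (a) now gives (6).

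**Part (c).** Put $\kappa=2\rho$, $T=\lceil192G^2/\varepsilon^2\rceil$ and $K=\lceil8\rho B/\varepsilon^2\rceil$. Take any $x_0\in W$, and let $x_k$ be the output of Algorithm 2 on input $(x_{k-1},\kappa,T)$.

The envelope $\Phi(x)=\min_{w\in W}\{F(w)+\rho\|w-x\|^2\}$ takes values in $[0,B]$ on $W$. With $w_k^\star=\operatorname{prox}_{2\rho}(x_{k-1})$,

$$
\Phi(x_k)\le F(w_k^\star)+\rho\|w_k^\star-x_k\|^2=\Phi(x_{k-1})-\rho\|w_k^\star-x_{k-1}\|^2+\rho\|w_k^\star-x_k\|^2.
$$

Taking expectations, summing and using (5), we obtain

$$
\frac1K\sum_{k=1}^K\mathbb E\|2\rho(x_{k-1}-w_k^\star)\|^2\le\frac{4\rho B}K+\frac{96G^2}T\le\varepsilon^2.
$$

Return a uniformly random one of $x_0,\dots,x_{K-1}$. The cost is at most $K$ times the count in part (a). $\square$

### 7.5 Proof of Theorem 6

Put $a=10\varepsilon$, $d_0=\lfloor1/(4a^2)\rfloor$ and $W=[-a,a]^{d_0}\times\{0\}^{d-d_0}$. This set has diameter at most $1$. We give one distribution of instances for each of the two terms. This suffices, since the larger term is at least half their sum. Let $J$ denote the number of calls.

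**Guessing signs.** Consider a collection of independent uniform signs. A *guess* is an ordered list of positions, with a proposed sign for each. The true signs are disclosed in that order, up to and including the first mismatch. Given the past, undisclosed signs remain independent and uniform. A guess therefore discloses at most two new signs in conditional expectation. Consequently, $J$ adaptive guesses disclose at most $2\mathbb EJ$ signs in expectation.

**The training term.** Draw $\sigma\in\{\pm1\}^{d_0}$ uniformly, and let every loss equal $a+\max_{j\le d_0}(-\sigma_jw_j)$. The minimum value is $0$.

Associate with $w$ the guess that proposes $\operatorname{sign}w_j$, in decreasing order of $|w_j|$. Here $\operatorname{sign}0=1$. The first mismatch attains the maximum, and the oracle returns that piece. If there is no mismatch, all signs are disclosed. Each call can thus be answered from one guess.

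Treat the output as one more guess. A mismatch implies error at least $a$. By Markov's inequality, all signs are disclosed with probability at least $0.9$. Hence $2(\mathbb EJ+1)\ge0.9\,d_0$, and $\mathbb EJ=\Omega(\varepsilon^{-2})$.

**A hard attack problem.** Put $r_k=4^{1-k}$. Let $M$ be the largest integer with $\zeta:=r_M^2/4\ge2a$, so that $M=\Theta(\log(1/\varepsilon))$. For $\sigma\in\{\pm1\}^M$ define $c_1=0$ and $c_{k+1}=c_k+\sigma_kr_k/2$. For $\tau\in[-1,1]$ and $k\le M$ define

$$
\ell_k(\tau)=r_k\big(\sigma_k(\tau-c_k)-r_k/4\big),\qquad e_k(\tau)=-r_k\big(|\tau-c_k|+r_k/4\big).
$$

These functions have three properties.

1. We have $\ell_k\ge e_k$, with equality if $\sigma_k\ne\operatorname{sign}(\tau-c_k)$. The function $e_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$.
2. We have $-5/4\le e_1<\dots<e_M\le-\zeta$. Indeed, $e_{k+1}(\tau)\ge-\frac{r_k}4\big(|\tau-c_k|+\frac9{16}r_k\big)>e_k(\tau)$.
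3. Every $\ell_k$ is nonnegative at $c_{M+1}\in[-1,1]$, because $\sigma_k(c_{M+1}-c_k)\ge r_k/2-r_k/6$.

Now draw a uniform $m\times M$ sign matrix, and build $\ell_{jk}$ and $e_{jk}$ from row $j$. Put

$$
s(u)=\min\Big\{1,\ 1+\zeta^{-1}\min_{j,k}\ell_{jk}(u_j)\Big\}.
$$

This function is concave, has maximum $1$ on the cube, and satisfies $a\,s\ge-5/8$.

We associate a guess with each $u$. In row $j$, propose successively $\hat\sigma_{jk}=\operatorname{sign}(u_j-\hat c_{jk})$, where hats denote quantities computed from the proposed signs. Order all positions by increasing $\hat e_{jk}(u_j)$, with a fixed rule for ties. By property 2, each row is traversed in increasing order of $k$.

Suppose that the first mismatch is at $(j,k)$. All pieces up to this position are then known, and $\ell_{jk}(u_j)=\hat e_{jk}(u_j)\le-\zeta$. Consider a later position $(j',k')$. Let $k''\le k'$ be the first position of row $j'$ that does not precede $(j,k)$ in the order. All earlier signs of that row match the proposal, so

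$$
\ell_{j'k'}(u_{j'})\ge e_{j'k'}(u_{j'})\ge e_{j'k''}(u_{j'})=\hat e_{j'k''}(u_{j'})\ge\hat e_{jk}(u_j).
$$

Thus a mismatch implies $s(u)\le0$, and the earliest minimizing piece is among those disclosed. That piece determines $s(u)$ and a supergradient.

**The attack term.** Split the examples as evenly as possible into $q=\min\{N,d_0\}$ groups. Group $l$ contains a fraction $p_l\ge1/(2q)$ of the examples. Give it an independent copy $s_l$ of $s$ and an independent uniform sign $b_l$. All its examples have the loss

$$
\frac34+\min\Big\{a\,s_l(u),\ \frac{a-b_lw_l}2\,s_l(u)\Big\}.
$$

Since $0\le(a-b_lw_l)/2\le a$, this loss is concave in $u$. It takes values in $[0,1]$ when $\varepsilon_0$ is small. For $s_l(u)\le0$ it equals $\frac34+a\,s_l(u)$. For $s_l(u)\ge0$ it is affine in $w$, with slope at most $1/2$. Assumptions 1 and 2 therefore hold, and

$$
F(w)-\min_WF=\sum_{l=1}^qp_l\,\frac{a-b_lw_l}2.
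$$

A call to group $l$ corresponds to one guess on its sign matrix. If there is a mismatch, the oracle returns the subgradient $0$ in $w$ and uses the earliest minimizing piece in $u$. This reply depends only on disclosed signs, and not on $b_l$. If there is no mismatch, we call the group *opened* and disclose $b_l$ as well.

Given everything disclosed, $b_l$ is uniform for each unopened group. Such a group contributes $p_la/2\ge a/(4q)$ to the conditional expected error, and every other group contributes a nonnegative amount. An expected error of at most $a/10$ therefore forces at least $0.6q$ opened groups in expectation.

Every opened group has all $mM$ of its signs disclosed. Hence $2\mathbb EJ\ge0.6\,qmM$, which gives

$$
\mathbb EJ=\Omega\big(\min\{N,\varepsilon^{-2}\}\,m\log(1/\varepsilon)\big).\qquad\square
$$
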